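# The Per-Leaf Sample Complexity of Learning Local Optima in Decentralized POMDPs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Agents in a decentralized POMDP (Dec-POMDP) can learn without a model by taking turns at learning best responses. Banerjee, Lyle, Kraemer and Yellamraju argued from an upper bound that the number of samples needed per leaf of an agent's experience tree could be exponential in the horizon, and that this sets Dec-POMDPs apart from POMDPs. We determine when such growth is unavoidable. It does not occur for a single best response, but it does occur for the whole task of reaching a local optimum. For $n$ agents, each with $X$ observation sequences and $Y$ action sequences, the worst-case per-leaf complexity is $\min\{X,Y^{n-1}\}$ up to factors subexponential in the horizon. The lower bound applies to every learner, even a centralized one, on problems where rewards are noise-free and every local optimum is nearly globally optimal. With a fixed action set $A$ and at most $|\Omega|$ observations per step, we obtain a dichotomy. If $|\Omega|\le|A|$, a distributed algorithm needs only polynomially many samples per leaf. If $|\Omega|>|A|\ge2$, every algorithm needs exponentially many in the worst case.

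## 1. INTRODUCTION

Dec-POMDPs model teams of agents that share a reward but act on private observations. Optimal joint policies are very hard to find, so a common goal is a local optimum, in which each agent's policy is a best response to the others [15]. Banerjee et al. [5] turned this into a learning method, MCQ-ALT. One agent at a time samples each leaf of its tree of actions and observations $N$ times, estimates its Q-values, and acts greedily.

Their central theoretical claim concerns $N$. They derive a sufficient value $N=O(T^3|\Omega|^{2T})$ for horizon $T$. They attribute its growth to the number of scenarios that the unseen teammate may encounter, and present this as a basic difference between Dec-POMDPs and POMDPs. They give no lower bound, and their experiments succeed with far smaller $N$. Their analysis also covers only one best response, as does its refinement by pruning [4]. The cost of actually reaching a local optimum is left open.

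Other work does not settle this cost. The random trajectory method of Kearns, Mansour and Ng [10] already implies that a near-optimal best response needs only polynomially many samples per leaf. Equilibria can be learned efficiently in Markov potential games [18], and in partially observable games with revealing observations [11], shared information [12] or decoupled dynamics [8]. Those guarantees bound an agent's gain averaged over its histories. MCQ-ALT instead makes each decision accurate given the history at which it is taken, and the two notions can lead to very different values. Lower bounds for local search [1, 2] concern exact local optima, whereas we allow a constant error in every decision.

In this paper we study the number of episodes, divided by the number of leaves, needed to make every decision nearly a best response. Following [5], we allow rare histories to be exempted. Let $X$ and $Y$ be the numbers of observation sequences and action sequences of one agent. We show the following.

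- The worst-case per-leaf complexity for $n$ agents is $\min\{X,Y^{n-1}\}\cdot2^{\pm O(\sqrt T)}$ (Corollary 7). It is polynomial for one agent and exponential for two. The lower bound holds even if the learner only has to achieve a small fraction of the value of the worst local optimum (Theorem 6).
- With a fixed action set, the per-leaf complexity is polynomial in $T$ if $|\Omega|\le|A|$, and exponential if $|\Omega|>|A|\ge2$ (Theorem 8). The polynomial bound is achieved by alternating best responses on a new schedule.
- For two agents, the lower bound holds for every tolerance below half the range of returns. For problems of the kind we construct, its statement about values fails above one half (Theorem 9).

The hard problems contain a long chain of histories, each of which forces the decision at the next. Such chains are familiar from the electronic mail game [17], from contagion in networks [14] and from distributed local search [3]. A plain chain is not enough, because a learner can guess a few decisions in the middle and work onward from all of them at once, much as in Aldous's algorithm [1]. We therefore hide each link as a planted dense structure in random reward tables, in the spirit of planted clique under adaptive probing [16]. The main step is to prove that isolated lucky guesses do not spread.

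Our bounds place no limit on the number of hidden states. The upper bounds do not depend on it, and the hard problems have exponentially many states.

## 2. DECENTRALIZED POMDP

A Dec-POMDP has $n$ agents, a finite state set, an initial state distribution, and transition, observation and reward functions that depend on the state and the joint action. An episode has steps $t=0,\dots,T-1$. We take the agents to have the same action and observation sets, and allow these sets to vary with the step.

- $A_t$ is the set of actions available to an agent at step $t$.
- $\Omega_t$ is the set of observations it can receive just before step $t\ge1$.
- $X_t=\prod_{s=1}^{t}|\Omega_s|$ and $Y_t=\prod_{s=0}^{t-1}|A_s|$ count its observation sequences and action sequences before step $t$.
- $X=X_{T-1}$ and $Y=Y_T$ count the complete sequences.
- $G$ is the total reward of an episode, shifted and scaled to lie in $[0,1]$.

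We call the sequence $(A_t,\Omega_t)$ the *shape* of the problem. An agent's experience tree has $XY$ leaves. For constant sets this is the count $|A|^T|\Omega|^{T-1}$ used in [5].

Policies are deterministic. Under a fixed policy, an agent's past actions are determined by its past observations, so we identify a level-$t$ history $h$ with a sequence of $t$ observations. For a joint policy $\pi$, we write $V(\pi)=E_\pi[G]$, and $P_\pi(h)$ for the probability that the agent in question observes $h$.

## 3. REINFORCEMENT LEARNING

A learner knows the shape but not the model. It runs episodes from the initial distribution and then outputs a joint policy. It cannot reset the system to a state of its choice.

A *centralized* learner controls all the agents and sees everything they see. In a *distributed* learner, each agent sees only its own actions, its own observations and the common reward. As in [5], the agents may signal to each other when a turn ends. In our distributed algorithm this signal carries one bit.

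The *per-leaf sample complexity* $N$ of a learner is its total number of episodes divided by $XY$.

## 4. RL FOR DEC-POMDPS

Let $Q^*(h,a\mid\pi_{-i})$ be agent $i$'s expected remaining reward if it takes action $a$ at history $h$ and then continues optimally against the other agents' policies $\pi_{-i}$. Fix $\kappa\ge1$ and put $\rho_t=1/(\kappa X_t)$. A level-$t$ history is *rare* if $P_\pi(h)<\rho_t$, that is, if it is more than $\kappa$ times less likely than average. The rare histories at any level have total probability at most $1/\kappa$.

**Definition 1.** *A joint policy $\pi$ is $(\epsilon,\kappa)$-stable if, for every agent $i$ and each of its histories $h$ that is not rare,*
$$Q^*(h,\pi_i(h)\mid\pi_{-i})\ \ge\ \max_aQ^*(h,a\mid\pi_{-i})-\epsilon. \tag{1}$$

If MCQ-ALT reaches a fixed point with every Q-value accurate to within $\epsilon/2$, then that fixed point is stable.

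A *continuation* $\sigma$ at $h$ assigns actions to $h$ and all its extensions. At level $t$ there are at most $Y^{X/X_t}$ continuations. Let $\pi'$ be $\pi$ with agent $i$'s continuation at $h$ replaced by $\sigma$, and define
$$W_\pi(h,\sigma)=E_{\pi'}\big[G\cdot\mathbf 1\{\text{agent } i \text{ observes } h\}\big].$$
The replacement does not change the probability of $h$, so $0\le W_\pi(h,\sigma)\le P_\pi(h)$. It changes $V$ by $W_\pi(h,\sigma)-W_\pi(h,\pi_i)$. For one agent, such changes at distinct histories of the same level add up. Finally, (1) holds at $h$ whenever
$$\max_\sigma W_\pi(h,\sigma)-W_\pi(h,\pi_i)\ \le\ \epsilon P_\pi(h). \tag{2}$$

Both of our algorithms ensure (2). For a tolerance $\epsilon\in(0,1)$ and a failure probability $\delta\in(0,1)$, they use
$$\iota=\ln\frac{2nT\kappa XY}{\epsilon\delta},\qquad \lambda=\Big\lceil\frac{c\,\kappa X\iota}{\epsilon^2}\Big\rceil,$$
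where $c$ is a sufficiently large absolute constant. For action and observation sets of bounded size, $\iota$ grows at most linearly in $T$.

### 4.1 The Algorithm: LAZY-ALT

MCQ-ALT explores the whole tree on every turn, which is wasteful. Decisions near the root are expensive to test but can change only a few times, since each change adds a lot to $V$. Decisions near the leaves can change often but are cheap to test. LAZY-ALT therefore tests a level only after all deeper levels have passed.

**Algorithm 1** LAZY-ALT

1. Start from any joint policy $\pi$.
2. For $t=T-1,T-2,\dots,0$, and for each agent $i$, call TEST$(i,t)$. As soon as a call changes $\pi$, start line 2 again.
3. Return $\pi$.

**Algorithm 2** TEST$(i,t)$

1. Run $\lambda Y/Y_t$ episodes. The other agents follow $\pi$. Agent $i$ follows $\pi_i$ before step $t$, and acts uniformly at random from step $t$ on.
2. For each level-$t$ history $h$, let $\hat P(h)$ be its observed frequency. Let $\hat W(h,\sigma)$ be $1/\lambda$ times the total reward of the episodes in which agent $i$ observed $h$ and then acted as $\sigma$ prescribes.
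3. For each $h$, find $\hat\sigma$ maximizing $\hat W(h,\cdot)$. Adopt it at $h$ if
$$\hat W(h,\hat\sigma)-\hat W(h,\pi_i)>\tfrac\epsilon2\max\{\hat P(h),\rho_t\}.$$
4. Signal whether anything changed.

The maximization in line 3 is one backward pass over the agent's own experience tree.

### 4.2 Joint Exploration

When there are few action sequences, it is cheaper to explore all of them jointly.

**Algorithm 3** JOINT-GIBBS

1. Draw a Poisson number of episodes with mean $\lambda Y^n$, and give up if it exceeds $2\lambda Y^n$. Run these episodes with all agents acting uniformly at random.
2. For each joint policy $\pi$, let $U(\pi)$ be the total reward of the episodes in which every action agreed with $\pi$.
3. Return $\pi$ with probability proportional to $e^{\theta U(\pi)}$, where $\theta=\epsilon/4$.

Line 3 is a Gibbs posterior [6], also known as the exponential mechanism [13]. Its randomness keeps the teammates from overfitting the few samples seen at any one history, an effect known from adaptive data analysis [7]. This algorithm is centralized, and we make no claim about its running time.

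## 5. ANALYSIS

We first bound $N$ for the two algorithms, and then prove the lower bound.

### 5.1 The Basic Sampling Process

Write $\bar P(h)=\max\{P_\pi(h),\rho_t\}$. Call a run of TEST$(i,t)$ *accurate* if, for all $h$ and $\sigma$,
$$|\hat W(h,\sigma)-W_\pi(h,\sigma)|\le\frac{\epsilon\bar P(h)}{16},\qquad|\hat P(h)-P_\pi(h)|\le\frac{\bar P(h)}4 .$$

**Lemma 1.** *A run of TEST$(i,t)$ is accurate except with probability $\epsilon\delta/(5nT\kappa X)$. An accurate run that changes $\pi$ raises $V$ by at least $\epsilon\rho_t/4$. If an accurate run changes nothing, then (2) holds at every non-rare level-$t$ history of agent $i$.*

**Proof:** The random actions agree with $\sigma$ with probability $Y_t/Y$. So, as in [10], $\lambda\hat W(h,\sigma)$ is a sum of independent $[0,1]$ variables whose mean is $\lambda W_\pi(h,\sigma)\le\lambda\bar P(h)$. By Bernstein's inequality, each of the required bounds fails with probability at most
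$$2\exp(-\lambda\epsilon^2\rho_t/768)\le2\exp\big(-c\,\iota X/(768X_t)\big).$$
This includes the bounds on $\hat P$, which averages at least $\lambda$ indicators. There are at most $2X_tY^{X/X_t}$ bounds, so the first claim holds for large $c$.

In an accurate run, the threshold in line 3 lies between $\frac38\epsilon\bar P(h)$ and $\frac58\epsilon\bar P(h)$. Every estimated gain is within $\frac18\epsilon\bar P(h)$ of the true gain. Hence an adopted continuation gains at least $\frac14\epsilon\bar P(h)$. If none is adopted at $h$, then none gains more than $\frac34\epsilon\bar P(h)$. □

### 5.2 Upper Bounds on N

**Theorem 2.** *With probability at least $1-\delta$, LAZY-ALT returns an $(\epsilon,\kappa)$-stable joint policy, with*
$$N=O\Big(\frac{n\kappa^2\iota}{\epsilon^3}\sum_{t=0}^{T-1}\frac{X_t}{Y_t}\Big).$$

**Proof:** Suppose that all tests so far have been accurate. A pass through line 2 that reaches level $t$ is either the last pass, or ends with a change at some level $s\le t$. Such a change raises $V$ by at least $\epsilon\rho_s/4\ge\epsilon\rho_t/4$.

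Since $V$ lies in $[0,1]$ and never falls, at most $1+4/(\epsilon\rho_t)\le5\kappa X_t/\epsilon$ passes reach level $t$. There are therefore at most $5nT\kappa X/\epsilon$ tests. By Lemma 1, they are all accurate with probability at least $1-\delta$.

Each pass spends at most $n\lambda Y/Y_t$ episodes at level $t$, and summing over $t$ gives the bound. The last pass changes nothing, so it establishes (2) for all agents and levels under the same joint policy. □

**Theorem 3.** *For every $n\ge1$, with probability at least $1-\delta$, JOINT-GIBBS returns an $(\epsilon,\kappa)$-stable joint policy, with*
$$N=O\big(\kappa\iota\,Y^{n-1}/\epsilon^2\big).$$

**Proof:** The algorithm gives up with probability at most $e^{-\lambda/3}\le\delta/2$, so we analyze it without that cutoff. Fix an agent $i$ and a level-$t$ history $h$. Call $\pi$ *bad* if $P_\pi(h)\ge\rho_t$ and (2) fails at $h$. Abbreviate $W_\pi(h,\pi_i)$ to $W(\pi)$.

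Partition the joint policies into classes whose members differ only in agent $i$'s continuation at $h$. The probability of $h$ is constant on each class $\mathcal C$. Let $\pi_{\mathcal C}$ maximize $W$ on $\mathcal C$.

Split $U=U_{\rm in}+U_{\rm out}$ according to whether agent $i$ observed $h$ in the episode. The two groups of episodes form independent Poisson processes, and we condition on the second. Then $e^{\theta U_{\rm out}}$ is a fixed weight $w_{\mathcal C}$ on each class. The exponential formula for Poisson sums, together with $e^x\le1+x+x^2$ for $|x|\le1$ and $G^2\le G$, gives
$$E\,e^{\pm\theta U_{\rm in}(\pi)}=\exp\Big(\lambda E_\pi\big[(e^{\pm\theta G}-1)\mathbf 1\{i\text{ observes }h\}\big]\Big)\le e^{\lambda(\pm\theta+\theta^2)W(\pi)}. \tag{3}$$

Let $Z=\sum_\pi e^{\theta U(\pi)}$, and let $Z_{\rm bad}$ be the same sum over bad policies. Put
$$z_{\mathcal C}=w_{\mathcal C}\,e^{\lambda(\theta-\theta^2)W(\pi_{\mathcal C})},\qquad Z_0=\sum_{\mathcal C}z_{\mathcal C}.$$
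Keep only the terms $\pi_{\mathcal C}$ in $Z$. The convexity of $1/x$ and (3) then give
$$E\,\frac{Z_0}{Z}\le\sum_{\mathcal C}\frac{z_{\mathcal C}}{Z_0}\,E\,e^{-\theta U_{\rm in}(\pi_{\mathcal C})+\lambda(\theta-\theta^2)W(\pi_{\mathcal C})}\le1 .$$

For a bad $\pi\in\mathcal C$,
$$(\theta+\theta^2)W(\pi)-(\theta-\theta^2)W(\pi_{\mathcal C})\le(2\theta^2-\theta\epsilon)P_\pi(h)\le-\epsilon^2\rho_t/8 .$$
A class has at most $Y^{X/X_t}$ members, so (3) gives, for $c\ge24$,
$$E\,\frac{Z_{\rm bad}}{Z_0}\le Y^{X/X_t}e^{-\lambda\epsilon^2\rho_t/8}\le e^{-2\iota}.$$

Since $Z_{\rm bad}\le Z$, the Cauchy–Schwarz inequality bounds the probability of a bad output by
$$E\,\frac{Z_{\rm bad}}Z\le E\sqrt{\frac{Z_{\rm bad}}{Z_0}\cdot\frac{Z_0}{Z}}\le e^{-\iota}\le\frac{\delta}{2nTX}.$$
There are at most $nTX$ pairs $(i,h)$, and a union bound completes the proof. □

For $n=1$, Theorem 3 gives $N=O(\kappa\iota/\epsilon^2)$ for every POMDP, whatever its number of states. A best response to fixed teammates is a POMDP whose state includes their histories. So the teammates' hidden scenarios do not make a single best response expensive.

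### 5.3 The Hard Problems

Fix $n\ge2$ and $0<\gamma<1/n$, and let $\epsilon=1/n-\gamma$. In this subsection and the next, constants may depend on $n$ and $\gamma$.

Say that a shape *listens for $t_0$ steps* if $|\Omega_t|=1$ for all $t>t_0$. In such a shape, a *plan* is a sequence of actions for steps $t_0,\dots,T-1$. There are $B=Y/Y_{t_0}$ plans. For a sufficiently large constant $C$, we assume that
$$\min\{X,B\}\ \ge\ \Gamma:=2^{C\sqrt{\log_2(XB)}}. \tag{4}$$

Let $p=\gamma^2/(4n)$. Let $D$ be the least prime that is at least $(3/p)(n\ln B+\ln(100X))$, and let $L=\lfloor X/D\rfloor$.

**Vertices and edges.** There are layers $j=2-n,\dots,L$. Layer $j$ has the $D$ vertices $(j,s)$ with $s\in\mathbb Z_D$, and it belongs to agent $j \bmod n$. Vertices in layers $j\le0$ are *sources*. For $w=1,\dots,L$, *window $w$* consists of the $D^2$ edges
$$\{(w-k,\ s+kd):k=0,\dots,n-1\},\qquad s,d\in\mathbb Z_D .$$
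Each edge has one vertex for each agent. Within a window, each vertex lies on $D$ edges, and two vertices from different layers lie on exactly one common edge. Overall, a vertex lies on at most $nD$ edges, and two vertices share fewer than $n$ edges. For $n=2$, consecutive layers are simply joined by complete bipartite graphs.

**Keys and tables.** Each non-source vertex $v$ has a *key* $k_v$, which is an independent and uniformly random plan. The plan chosen at a source is ignored, so we regard a source as having a single plan, its key.

Each edge has a table with one bit for each choice of plans at its vertices. The entry at which all the plans are keys is the *planted* entry, and it equals 1. The other entries are independent and equal 1 with probability $p$.

**Episodes.** The environment draws a uniformly random edge. The first $t_0$ observations tell each agent its own vertex. This is possible because an agent has at most $LD\le X$ vertices. Actions before step $t_0$ have no effect. The agents then execute plans, and the only reward is the corresponding entry of the edge's table, paid at the last step. The state records the edge, the step and the plans so far.

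Every vertex occurs with probability at least $1/(LD)\ge1/X$. So no reachable history at level $t_0$ or later is rare, even for $\kappa=1$.

**Lemma 4.** *With probability at least $0.99$, the keys and tables have the following property.*

> (∗) *In every window, and for every assignment of plans to vertices, at most $2pD^2$ edges have a selected entry that equals 1 and is not planted.*

*If (∗) holds, then every $(\epsilon,1)$-stable joint policy has value at least $1-\gamma$.*

**Proof:** Fix the keys, a window and an assignment. By the Chernoff bound, (∗) fails for them with probability at most $e^{-pD^2/3}$. There are at most $LB^{nD}$ cases, and $LB^{nD}e^{-pD^2/3}\le0.01$ by the choice of $D$.

Now assume (∗) and take a stable policy. Call a vertex *wrong* if its plan is not its key. We show by induction that at most a fraction $\gamma/n$ of each layer is wrong. Sources are never wrong.

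Let layer $j\ge1$ lie in $m\le n$ windows, and let $v$ be one of its vertices. Given $v$, each of its $mD$ edges is equally likely. Its $D$ edges in window $j$ meet each vertex of the preceding $n-1$ layers exactly once. So the conditional value of playing $k_v$ is at least
$$\frac{1-(n-1)\gamma/n}{m}\ \ge\ \frac1n-\frac\gamma2 .$$

If $v$ is wrong, apply (1) at the first step where its plan departs from $k_v$. This yields a plan $b_v\ne k_v$ whose conditional value is at least $1/n-\gamma/2-\epsilon=\gamma/2$.

Assign $b_v$ to every wrong vertex $v$ of layer $j$, and keep all other plans. No edge contains two vertices of one layer. So each wrong $v$ contributes at least $mD\gamma/2$ distinct edges whose selected entry is a non-planted 1. By (∗), the $m$ windows contain at most $2mpD^2$ such edges. Hence at most $4pD/\gamma=\gamma D/n$ vertices of layer $j$ are wrong.

It follows that a random edge contains a wrong vertex with probability at most $\gamma$. Every other edge pays 1. □

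### 5.4 Lower Bound on N

We let the learner see the whole edge before it chooses the plans. An episode is then a query to one entry, chosen by the learner, in the table of a random edge. Put
$$r=\big\lceil\sqrt{\log_2(100X)}\,\big\rceil,\qquad r'=3n^2r,\qquad\eta=\frac{p^{nr'}2^{-r}}{nD},$$
$$\tau=\Big\lfloor\frac{\eta B}{n+2}\Big\rfloor,\qquad\ell=\Big\lfloor\frac{\tau LD}{2n}\Big\rfloor,\qquad J=\big\lfloor\min\{\gamma L/2,\ \eta B^{n-1}\}\big\rfloor .$$
Both $D$ and $1/\eta$ are $2^{O(\sqrt{\log(XB)})}$. So for large $C$, assumption (4) gives $L,\ell,J\ge1$ and
$$\tau\ge6\ln(100X^2),\qquad J\ell\ \ge\ XB\min\{X,B^{n-1}\}/\Gamma. \tag{5}$$

Consider a learner that runs $J\ell$ episodes, divided into *phases* $1,\dots,J$ of $\ell$ episodes each. Call the sequence of edges *even* if no non-source vertex occurs more than $\tau$ times in any phase. The expected number of occurrences is at most $\tau/2$. By the Chernoff bound and (5), the sequence is even with probability at least $1-X^2e^{-\tau/6}\ge0.99$. It is independent of the keys and tables.

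The next lemma says that the learner advances by at most one layer per phase.

**Lemma 5.** *Fix the learner's random choices and an even sequence of edges. With probability at least $0.98$ over the keys and tables, the output plays the key at fewer than $r$ vertices in every layer $j>J$.*

**Proof:** For each non-source vertex $v$, in layer $j$ say, we keep a *shortlist* $H_v$ of plans, which starts empty. Whenever the learner chooses a plan for $v$, and before the entry is read, we add that plan to $H_v$ if either

- (a) it has now been chosen for $v$ in more than $\eta B^{n-1}$ episodes, or
- (b) the current phase is later than $j-n$.

We regard the output as phase $J+1$. In this phase the output plans are added to the shortlists one at a time. The shortlists depend only on the transcript of queries and answers.

Layer $j$ is *guarded* during phases $1,\dots,j$. Rule (a) adds at most $J\tau/(\eta B^{n-1})\le\tau$ plans. While the layer is guarded, rule (b) adds at most $n\tau$ plans and the output adds at most one. Hence
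$$|H_v|\le(n+2)\tau\le\eta B\quad\text{while the layer of } v \text{ is guarded.} \tag{6}$$

A vertex $v$ is *found* once $k_v\in H_v$. A *hit* is a query to a planted entry. A hit is *silent at $v$* if $v$ is a non-source vertex of the edge that is not found when the entry is read. We define two alarms.

- *Alarm 1:* some guarded layer has $r$ found vertices.
- *Alarm 2:* some vertex has had silent hits on $r'$ distinct edges.

If Alarm 1 never sounds, the conclusion holds. We bound the probability that each alarm is the first to sound. Up to and including that moment, every vertex has had silent hits on at most $r'$ edges.

Both cases use a change of measure. Suppose that we alter the experiment by drawing certain planted entries like ordinary ones. Consider a choice of keys together with a transcript in which at most $s$ distinct altered entries have been read. Its probability in the true experiment is at most $p^{-s}$ times its probability in the altered one.

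*Alarm 1 sounds first.* Fix a layer and a set $F$ of $r$ of its vertices. Consider the event that Alarm 1 sounds first because these vertices are found. Alter the experiment as follows. On an edge containing some $u\in F$, draw the planted entry when it is first read. Make it an ordinary random entry if that hit is silent at $u$, and 1 otherwise. On our event, at most $rr'$ entries are altered before the alarm.

The altered experiment can be simulated from the keys outside $F$ and the answers to the questions "is $k_u=a$?", asked when $a$ enters $H_u$ for $u\in F$. Indeed, a new entry is set to 1 if all its plans are known to be keys, and is drawn at random otherwise.

By (6), at most $M=\lfloor\eta B\rfloor$ questions are asked about each $u$ while the layer is guarded. The probability that all $r$ keys are guessed in this time is at most $(M/B)^r\le\eta^r$. To see this, give $u$ the score 1 if it is found, and the score $(M-q)/(B-q)$ if it is not found after $q$ questions. The product of the scores is a nonnegative martingale that starts at $(M/B)^r$.

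Summing over layers and sets $F$, Alarm 1 sounds first with probability at most
$$L\,D^r\,p^{-rr'}\eta^r. \tag{7}$$

*Alarm 2 sounds first.* Suppose that it sounds at a vertex $v$ in layer $j$. By rule (b), the current phase is at most $j-n$. So every layer that shares an edge with $v$ is guarded and is not a source layer. Since Alarm 1 has not sounded, these layers contain fewer than $2nr$ found vertices.

From the $r'$ edges with silent hits at $v$, discard those that contain a found vertex. This removes at most $2n^2r$ edges and leaves at least $n^2r$. Each remaining edge meets at most $n^2$ of them outside $v$, counting itself. We can therefore choose $r$ of them, $e_1,\dots,e_r$, that are pairwise disjoint outside $v$.

Let $F$ be the set of their $(n-1)r$ vertices other than $v$. No vertex of $F$ is found, so every hit so far on an edge through $u\in F$ was silent at $u$. Thus at most $nrr'$ planted entries on edges meeting $F$ have been read.

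Now fix $v$ and $e_1,\dots,e_r$, and consider the event that they arise in this way. Alter the experiment by drawing the planted entries of all edges that meet $F$ like ordinary ones. The keys in $F$ are then independent of all the tables and all the other keys. Hence they are independent of $k_v$ and the entire run.

By rule (a), our event requires the following for each $m=1,\dots,r$. The $n-1$ keys of $e_m\setminus\{v\}$ were played together on $e_m$, in one of the first $\eta B^{n-1}$ episodes in which $v$ played $k_v$. Given $k_v$ and the run, these $r$ conditions are independent, and each has probability at most $\eta$.

Summing over $v$ and the edges, Alarm 2 sounds first with probability at most
$$LD\,(nD)^r\,p^{-nrr'}\eta^r. \tag{8}$$

By the choice of $\eta$ and $r$, each of (7) and (8) is at most $X2^{-r^2}\le0.01$. □

**Theorem 6.** *Let $n\ge2$, $0<\gamma<1/n$ and $\epsilon=1/n-\gamma$. Take a shape that listens for $t_0$ steps and satisfies (4). For every learner, centralized or not, that runs at most*
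$$XB\min\{X,B^{n-1}\}/\Gamma$$
*episodes, there is a Dec-POMDP of this shape with noise-free rewards such that*

1. *every $(\epsilon,1)$-stable joint policy has value at least $1-\gamma$, and*
2. *with probability at least $0.9$, the learner's output has value at most $\gamma$.*

**Proof:** By (5), we may assume that the learner runs exactly $J\ell$ episodes. With probability at least $0.96$, property (∗) holds, the sequence of edges is even, and the conclusion of Lemma 5 holds.

In that case, the output selects the planted entry on fewer than $rD$ edges of each window $w>J$. Its value is therefore at most
$$\frac JL+\frac rD+2p\ \le\ \frac\gamma2+3p\ \le\ \gamma,$$
where we used $r\le\ln(100X)\le pD$. By averaging, there are fixed keys and tables satisfying (∗) for which this happens with probability at least $0.9$. Lemma 4 gives the first claim. □

Since $\gamma<1/2$, such an output is not stable. Decreasing $\epsilon$ or increasing $\kappa$ only makes stability more demanding. The bound therefore applies to every $\epsilon<1/n$ and every $\kappa\ge1$. It also applies if the learner observes the state and knows the transition and observation functions.

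## 6. EVALUATION OF THE BOUNDS

In Sections 6.1 and 6.2 we fix $n\ge2$, $0<\epsilon<1/n$, $\kappa\ge1$ and $0<\delta\le1/2$. For a given shape, let $N^*$ be the least per-leaf complexity of a learner that, on every Dec-POMDP of that shape, returns an $(\epsilon,\kappa)$-stable joint policy with probability at least $1-\delta$.

### 6.1 The Worst Case

**Corollary 7.** *Let $X$ and $Y$ be $2^{\Theta(T)}$. For every shape,*
$$N^*=O(T^2)\cdot\min\{X,Y^{n-1}\}.$$
*For every shape that listens for $t_0$ steps and offers no choice of action before step $t_0$,*
$$N^*\ge2^{-O(\sqrt T)}\cdot\min\{X,Y^{n-1}\}.$$

**Proof:** For the upper bound, use the better of Theorems 2 and 3, noting that $\iota=O(T)$ and $\sum_tX_t/Y_t\le TX$. The lower bound is Theorem 6 with $B=Y$. □

When $X\le Y^{n-1}$, the worst-case per-leaf complexity is essentially the number of observation sequences that a teammate can encounter. This is the quantity singled out in [5], although it enters through the number of turns and not through the cost of one turn.

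In this regime, taking turns is optimal in the worst case up to the stated factor. Concurrent learning, centralized training and learned initial policies cannot improve the exponent. In particular, no method that uses polynomially many samples per leaf in each turn, and for its initial policy, can always finish in polynomially many turns.

### 6.2 Fixed Action Sets

**Theorem 8.** *Fix $A$ and $\Omega$ with $|A|\ge2$, and consider the shapes with $A_t=A$ and $\Omega_t\subseteq\Omega$ for all $t$.*

1. *If $|\Omega|\le|A|$, then LAZY-ALT achieves $N=O(T^2)$ on every such shape.*
2. *If $|\Omega|>|A|$, then some such shape has*
$$N^*\ge\Big(\frac{|\Omega|}{|A|}\Big)^{\phi T}2^{-O(\sqrt T)},\qquad\text{where }\ \phi=\frac{(n-1)\log|A|}{(n-1)\log|A|+\log|\Omega|}.$$

**Proof:** In the first case $X_t\le Y_t$ for all $t$, and Theorem 2 applies.

In the second case, let $t_0=\lfloor\phi T\rfloor$. Take $\Omega_t=\Omega$ for $t\le t_0$, and a single observation afterwards. Then $X=|\Omega|^{t_0}$ and $B=|A|^{T-t_0}$, so $X\le B^{n-1}$ and (4) holds for large $T$. Theorem 6 requires $X^2B/\Gamma$ episodes, and the tree has $XB|A|^{t_0}$ leaves. □

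On the shape used in the second case, Theorem 2 matches the lower bound up to a factor $2^{O(\sqrt T)}$. For example, two agents with two actions and four observations need $2^{T/3\pm O(\sqrt T)}$ samples per leaf on that shape.

Like MCQ-ALT, we do not count leaves for observations that cannot occur at a step. For larger teams, the lower bound is exponentially larger than even the nominal count $|A|^T|\Omega|^{T-1}$. With six agents, two actions and four observations, it is $2^{22T/7-O(\sqrt T)}$ episodes, against fewer than $2^{3T}$ nominal leaves.

Both benchmarks used in [5], DEC-TIGER and RECYCLING-ROBOTS, have three actions and two observations per agent. They lie on the polynomial side of the dichotomy.

### 6.3 Large Tolerances

Suppose that LAZY-ALT runs only its level-0 tests, with $\kappa=1$ and tolerance $\zeta$. By the proof of Theorem 2, it uses $O(n\iota/\zeta^3)$ samples per leaf. It returns a joint policy whose value no single agent can raise by more than $\zeta$.

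For two agents and $\epsilon<1/2$, Theorem 6 shows that such a policy can be far worse than every stable one. We now show that this cannot happen for $\epsilon>1/2$ in problems of the kind we constructed. The argument is an accounting of gains, in the spirit of bounds on contagion [9, 14].

Call a Dec-POMDP *non-signalling* if it can be simulated from a random seed $\xi$ so that each agent's observations depend only on $\xi$ and its own earlier actions. The return $G$ may depend on $\xi$ and on all the actions. The problems of Section 5.3 are non-signalling.

**Theorem 9.** *Consider a non-signalling Dec-POMDP and let $\epsilon>1/2$. Suppose that no single agent can raise $V(\pi)$ by more than $\zeta$. Then there is a joint policy $\pi'$ that satisfies (1) at every reachable history, with*
$$V(\pi)\ge V(\pi')-\frac{n\zeta}{2\epsilon-1}.$$

**Proof:** Start from $\pi$. While (2) fails at some history $h$, give that agent its best continuation there. Each change gains more than $\epsilon$ times the current probability of $h$. There are finitely many joint policies, so the process ends at some $\pi'$.

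Let $d_i(\xi)$ be 1 if agent $i$'s action sequences under $\pi_i$ and $\pi_i'$ differ, and 0 otherwise. Put $\Delta=\sum_iE[d_i]$. If $d_i(\xi)=1$, then one of agent $i$'s changes was made at a history that $\xi$ reached at that time. Hence $V(\pi')-V(\pi)\ge\epsilon\Delta$.

Let $G$, $G'$ and $G_i$ be the returns on seed $\xi$ under $\pi$, $\pi'$ and $(\pi'_i,\pi_{-i})$. We claim that
$$G'-G\le\tfrac12\sum_i(d_i+G_i-G).$$
Terms with $d_i=0$ vanish, and if all the $d_i$ are 0 then $G'=G$. If exactly one $d_i$ is 1, then $G'=G_i$ and the claim says that $G_i-G\le1$. If at least two are 1, then each of their terms is at least $1-G\ge\max\{0,G'-G\}$. This proves the claim.

Taking expectations gives $\epsilon\Delta\le\Delta/2+n\zeta/2$, so $\Delta\le n\zeta/(2\epsilon-1)$. Since $G'=G$ unless some $d_i$ is 1, we have $V(\pi')-V(\pi)\le\Delta$. □

## 7. CONCLUSION

We have determined the worst-case per-leaf sample complexity of learning a local optimum in a Dec-POMDP, up to subexponential factors. The exponential separation from POMDPs suggested in [5] is real, and it holds for every learner. It comes from decisions that can only be discovered one after another, while each single best response is cheap. With a fixed action set, it arises exactly when there are more observations than actions. Otherwise, taking turns on a lazy schedule needs only polynomially many samples per leaf.

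Three questions remain open. When $|\Omega|>|A|$, the worst exponent over all shapes with a fixed action set is not known; our bounds place $N^*$ between roughly $(|\Omega|/|A|)^{\phi T}$ and $\min\{|\Omega|/|A|,\,|A|^{n-1}\}^T$. We also do not know whether a distributed learner can match JOINT-GIBBS when $Y^{n-1}<X$. Finally, our lower bound uses exponentially many states, and the right dependence on the number of states has yet to be found.
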